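# Order Optimal Regularization for Ill-Posed Problems in All Symmetric Sequence Spaces at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a Lepskij-type balancing principle which does not use the metric in which the error is measured. The singular values are arbitrary. The noise is independent in the singular basis and is Gaussian or, more generally, has a known symmetric log-concave law with a doubling tail exponent.

The method has one free scalar parameter. Every estimator with nonzero error at the zero solution is matched, up to a constant factor, by one value of this parameter. This holds simultaneously in all symmetric quasi-norms of the singular coefficients, including $l^p$ for $0<p\le\infty$, and on all classes which are stable under shrinking coefficients and moving them to lower indices. As a consequence we replace the logarithmic factor in the $l^p$ theorem of Bauer and Munk by a term of unimprovable order. We also characterize the operators for which this term can be dropped in all these metrics.

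**AMS-Classification:** 47A52, 65J22, 62G05, 62C20

**Keywords:** Lepskij-type balancing principle, symmetric sequence spaces, $l^p$-spaces, simultaneous adaptation

## 1 Introduction

We study the recovery of $x$ from noisy data

$$y^\delta=Ax+\delta\xi, \tag{1}$$

where $A$ is a compact linear operator and $\xi$ is random. The problem needs regularization. The right amount depends on the smoothness of $x$, which is unknown, and on the metric in which the result is judged.

The balancing principle of Lepskij [1], [2] removes the dependence on the smoothness. Bauer and Munk [3] carried it over to metric spaces. Their main theorem [3, Theorem 20] concerns spectral cut-off in $l^p$ under Gaussian white noise. It states that the best a priori rate $\mathrm{OptRate}(\delta)$ is attained up to the factor $\ln(1/\mathrm{OptRate}(\delta))$.

Much more is known in $l^2$. There are oracle inequalities with asymptotically exact constants for polynomially decaying singular values [4]. For arbitrary singular values they hold with an extra penalty [5], and for exponential decay some loss is necessary [6], [7]. Li and Werner [8], building on [9], showed that a Lepskij-type rule in Hilbert space need not lose a logarithm. Lacour, Massart and Rivoirard [10] proved oracle inequalities for weighted $l^p$ losses, $1\le p<\infty$, using a criterion that depends on $p$. Sparse solutions are treated under quadratic loss in [11] and [12].

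Results for many losses at once concern mainly direct observations. Wavelet shrinkage is minimax up to logarithms for a wide range of classes and losses [13]. Empirical Bayes thresholding attains the rates for sparse vectors under $l^p$ losses with $p\le2$ [14]. Closest in aim to this paper is Schmidt-Hieber [15], whose estimator is rate adaptive over Hölder balls in every $L^p$, $1\le p\le\infty$.

Our aim is to remove the dependence on the smoothness and on the metric together, for every sequence of singular values. As in [3], the metrics are defined through the singular coefficients, and the noise is independent in these coordinates (Assumptions 1 and 5). In this setting we construct estimators $\hat x_\varepsilon$, $\varepsilon>0$, and prove the following.

* Let $\tilde x$ be any estimator, and let $\varepsilon\in(0,\infty)$ be its mean $l^\infty$ error at $x=0$. Then the maximal risk of $\hat x_\varepsilon$ is at most a constant times that of $\tilde x$. This holds in every symmetric quasi-norm and on every class that is hereditary in the sense of Definition 3. The constant does not depend on $A$, $\delta$, $\tilde x$ or the class (Theorem 17).
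* The choice $\varepsilon=\delta/\lambda_1$, with $\lambda_1$ the largest singular value, needs no information on $x$. In each of these metrics it matches the best cut-off, up to a constant and an explicit additive term. No estimator with error $O(\delta)$ at $x=0$ avoids this term (Theorems 18 and 22).
* The term can be dropped in all metrics exactly when the singular values satisfy condition (16). The estimator is then minimax, up to a constant and a term of order $\delta$, on all hereditary classes in all symmetric quasi-norms (Theorem 20).

The estimators are nonlinear, and Remark 19 shows that no choice of a single cut-off can replace them. We do not obtain sharp constants, so the exact $l^2$ constants of [4] and [5] are not recovered.

Several ingredients are borrowed. Thresholds depending on the rank come from false discovery rate methods [16]. The rankwise soft thresholding used here appears, with other constants, in [17], and the envelope of the ordered noise is used as in [18]. The lower bounds use independent spike priors [19] and the two-point argument of [1] and [20]. Constraints of the form (7) are familiar from [21]. The new step is to balance the *thresholded* data in a functional determined by the noise law alone, and to bound the resulting risk from both sides by the same quantity in every symmetric metric.

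Section 2 contains the model and the assumptions. Section 3 gives the lower bound, the method and the main theorem. Section 4 treats spectral cut-off and the $l^p$ spaces.

## 2 Assumptions

### 2.1 Preliminaries and Notation

Let $A$ be an injective compact operator between infinite-dimensional separable Hilbert spaces. Write its singular system as $Au_i=\lambda_iv_i$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and $\lambda_i\to0$. We identify $x$ with its coefficient sequence, so that $u_i$ is the $i$-th unit vector. Then (1) becomes $y_i^\delta=\lambda_ix_i+\delta Z_i$, which makes sense for every sequence $x$. Put

$$s_i=\delta/\lambda_i,\qquad \theta_i=x_i/s_i,\qquad Y_i=y_i^\delta/\delta=\theta_i+Z_i .$$

An *estimator* is a measurable map from the data to $\mathbb R^{\mathbb N}$, and $\mathbb E_x$ is the expectation when the solution is $x$. The projection onto the first $n$ coordinates is $P_n$. Products, moduli, minima and inequalities of sequences are taken coordinatewise.

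We fix a moment $k\ge1$. The letter $C$ stands for constants which depend only on $k$ and on the numbers $r$ and $K$ introduced below.

**Assumption 1** (Symmetric Metric). *Let $0<r\le1$. The map $\|\cdot\|:\mathbb R^{\mathbb N}\to[0,\infty]$ is absolutely homogeneous and satisfies*

$$\|u_1\|=1,\qquad \|x+z\|^r\le\|x\|^r+\|z\|^r,\qquad \|x\|=\sup_n\|P_nx\| .$$

*Moreover $\|z\|\le\|x\|$ whenever there is an injection $\pi:\operatorname{supp}z\to\mathbb N$ with $|z_i|\le|x_{\pi(i)}|$.*

We call such a map a *symmetric $r$-norm*. Solutions are always assumed to satisfy $\|x\|<\infty$ in the $r$-norm under consideration.

**Remark 2.** The function $d(x,z)=\|x-z\|^r$ is a metric on the set of these solutions. Examples are $l^p$ for $0<p\le\infty$, with $r=\min(p,1)$, and the normalized Lorentz and Orlicz norms. Assumption 1 implies

$$\|x\|_\infty\le\|x\|\le\|x\|_r . \tag{2}$$

If $\pi$ is only at most $M$-to-one, splitting $z$ into $M$ parts gives $\|z\|^r\le M\|x\|^r$. The norm of any countable family of numbers is well defined, and it is the supremum of the norms of its finite subfamilies.

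### 2.2 Smoothness and Noise Behavior

We compare solutions directly, without fixing a smoothness scale.

**Definition 3** (Smoothness Order). Write $z\preceq x$ if there is an injection $\pi:\operatorname{supp}z\to\mathbb N$ with $\pi(i)\ge i$ and $|z_i|\le|x_{\pi(i)}|$. A nonempty set $\mathcal M$ of solutions is *hereditary* if $z\preceq x\in\mathcal M$ implies $z\in\mathcal M$. The *local risk* of an estimator $\tilde x$ is

$$\mathcal R(\tilde x,x)=\sup_{z\preceq x}\mathbb E_z\|\tilde x-z\| .$$

**Remark 4.** Let $\|\cdot\|'$ be a second symmetric quasi-norm. Each of the following conditions defines a hereditary set:

* $\|x-P_nx\|'\le\psi(n)$ for all $n$, which is the approximation condition of [3];
* $\|(a_ix_i)\|'\le1$ with $0<a_1\le a_2\le\dots$, which includes the usual source conditions;
* $x$ has at most $m$ nonzero coefficients.

Intersections of such sets are hereditary as well.

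**Assumption 5** (Noise). *The $Z_i$ are independent with a common symmetric log-concave density $f$. The tail exponent $T(t)=-\ln\mathbb P\{|Z_1|>t\}$ satisfies $T(1)=1$ and $T(2t)\le KT(t)$ for all $t\ge0$.*

The condition $T(1)=1$ only fixes the unit of $\delta$. After this rescaling the assumption covers all densities proportional to $\exp(-|t|^\alpha)$ with $\alpha\ge1$, for which $T(t)\asymp t+t^\alpha$. Gaussian white noise is the case $\alpha=2$.

The tail function of a log-concave density is log-concave. Hence $T$ is a convex increasing bijection of $[0,\infty)$, and $q=T^{-1}$ is concave with $q(1)=1$. For $c\ge1$ we get

$$T(t/c)\le T(t)/c,\qquad q(c\eta)\le c\,q(\eta),\qquad q(\eta+\eta')\le q(\eta)+q(\eta'). \tag{3}$$

The variables $T(|Z_i|)$ are standard exponential.

**Lemma 6.** *Let $z$ have finite support $S$, let $\eta\ge0$, and let $0\le\varphi\le1$ be a measurable function of the data. Then*

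$$\mathbb E_z\varphi\le e^\eta\,\mathbb E_0\varphi+\mathbb P\Big\{\sum_{i\in S}T\big(|Z_i|+|z_i|/s_i\big)>\eta\Big\}. \tag{4}$$

*Proof.* Log-concavity gives $f(0)f(t+t')\le f(t)f(t')$ for $t,t'\ge0$. Integrating over $t'$ and using symmetry, we obtain $f(0)e^{-T(|t|)}\le f(t)\le f(0)$.

Under $\mathbb P_z$ the likelihood ratio $d\mathbb P_z/d\mathbb P_0$ equals $\prod_{i\in S}f(Z_i)/f(Z_i+z_i/s_i)$. Its logarithm is therefore at most the sum in (4). Now split $\mathbb E_z\varphi$ according to whether the ratio exceeds $e^\eta$. ∎

Assumptions 1 and 5 are in force from now on.

## 3 Rates

### 3.1 Optimal Rate

Fix $\varepsilon>0$. It plays the role of the accuracy demanded at $x=0$.

**Definition 7** (Levels and Blocks). For $j\in\mathbb Z$ the *level* $j$ is the finite, possibly empty, interval

$$I_j=\{i:\ \varepsilon2^{j-1}<s_i\le\varepsilon2^j\}.$$

For $l\ge0$ let $B_{j,l}$ consist of the elements in positions $2^l,\dots,2^{l+1}-1$ of $I_j$. The nonempty sets $B_{j,l}$ are the *blocks*. For a block $B$ and $1\le t\le|B|$ put

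$$w_{B,t}=q\big(\ln(e|B|/t)\big).$$

For a sequence $a$, let $a^*_{B,t}$ be the $t$-th largest of the numbers $|a_i|$, $i\in B$. Let $t_a(i)$ be the rank of $|a_i|$ in its block, with ties broken by the index.

The numbers $w_{B,t}$ decrease in $t$, and (3) gives

$$w_{B,t}\ge1,\qquad w_{B,\lceil t/2\rceil}\le2w_{B,t}. \tag{5}$$

**Definition 8** (Optimal Rate). Let $j_x$ be the smallest $j\ge0$ such that $|x_i|\le s_i$ on all levels above $j$. It is finite because $x$ is bounded. For $B\subset I_j$ put

$$\gamma_{B,t}=\varepsilon2^j\min(\theta^*_{B,t},w_{B,t}),\qquad \Gamma(x)=\big\|(\gamma_{B,t})_{B,t}\big\|, \tag{6}$$

where the family runs over all blocks of all levels. Call a sequence $z$ *admissible* if

$$|z|\le|x|\quad\text{and}\quad\sum_iT(|z_i|/s_i)\le j_x . \tag{7}$$

Let $\Omega(x)$ be the supremum of $\|z\|$ over admissible $z$. The *optimal rate* is

$$\Phi_\varepsilon(x)=\varepsilon+\Gamma(x)+\Omega(x).$$

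The term $\Gamma$ measures the part of $x$ that lies below the ordered noise of each block. The term $\Omega$ measures the part that cannot be told from zero with the confidence which accuracy $\varepsilon$ at zero requires.

**Lemma 9.** *Let $J=j_x$.*

*(a) We have $\|\min(|x|,s)\|\le\Gamma(x)$. If $J=0$, then $\Omega(x)=0$. If $J\ge1$, then $\varepsilon2^J\le\Gamma(x)$.*

*(b) Let $J\ge1$, let $z$ be admissible, and put $S(z)=\{i:\ |z_i|>s_i>\varepsilon2^{J/2}\}$. Then*

$$|S(z)|\le J,\qquad \|z1_{S(z)}\|\le J^{1+1/r}\Gamma(x),\qquad \|z1_{S(z)^c}\|\le C\,\Gamma(x).$$

*Proof.* (a) Since $w_{B,t}\ge1$, we have $\min(|x_i|,s_i)\le\gamma_{B,t_\theta(i)}$ for $i\in B$. If $J=0$, only $z=0$ is admissible. If $J\ge1$, some block $B\subset I_J$ has $\theta^*_{B,1}>1$, and then $\gamma_{B,1}\ge\varepsilon2^J$.

(b) By (a), the coordinates with $|z_i|\le s_i$ form a vector of norm at most $\Gamma(x)$. By (7) there are at most $J$ other coordinates. They satisfy $|z_i|\le q(J)s_i\le Js_i$. They also satisfy $s_i\le\varepsilon2^J$, because $|x_i|>s_i$. With (2) and (a) this gives the first two claims.

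Those among them with $s_i\le\varepsilon2^{J/2}$ form a vector of norm at most $J^{1+1/r}\varepsilon2^{J/2}\le C\varepsilon2^J$. This gives the third claim. ∎

The next lemma does not require the norm to be convex or additive over the coordinates.

**Lemma 10** (Hidden Spikes). *Let $G_1,\dots,G_h$ be disjoint nonempty finite subsets of $\mathbb N$, and let $i_1,\dots,i_h$ be distinct indices with $\max G_g\le i_g$. Suppose that*

$$0\le a_g\le|x_{i_g}|,\qquad a_g\le\tfrac18\,q\big(\ln(2|G_g|)\big)\min_{i\in G_g}s_i .$$

*Then $\|(a_g)\|\le8^{1/r}\,\mathcal R(\tilde x,x)$ for every estimator $\tilde x$.*

*Proof.* We may assume that all $a_g$ are positive. Independently for each $g$, place one entry $\pm a_g$ in $G_g$, with uniformly chosen position and sign. Set all other entries to zero. The resulting random vector $z$ satisfies $z\preceq x$.

Fix $g$, and put $M=2|G_g|$ and $\mu=q(\ln M)/8$. We claim that any guess of $z1_{G_g}$ from $Y1_{G_g}$, randomized or not, is wrong with probability at least $1/4$.

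Suppose first that $\ln M\le4$, so that $\mu\le1/2$. Even if the position is revealed, one must decide between two shifts $\pm\mu'$ of $f$ with $0<\mu'\le1/2$. Their total variation distance is $\mathbb P\{|Z_1|\le\mu'\}\le T(1/2)\le1/2$. The error probability is thus at least $1/4$.

Suppose now that $\eta=\frac12\ln M>2$. The density of $|Z_1|$ is nonincreasing, so it is at most $1-e^{-1}$ on $[1,\infty)$. Hence $e^{-1}-e^{-2}\le(1-e^{-1})(q(2)-1)$, which gives $q(\eta)\ge q(2)\ge1+e^{-1}>4/3$. Also $\mu\le q(\eta)/4$ by (3). Therefore $1+\mu\le q(\eta)$, that is, $T(1+\mu)\le\eta$. Apply (4) to each of the $M$ hypotheses and average. The probability of a correct guess is at most

$$e^\eta/M+\mathbb P\{|Z_1|>1\}\le e^{-2}+e^{-1}<3/4 .$$

This proves the claim.

Given $Y$, draw $z'$ from the posterior law of $z$, independently of $z$. The pairs $(z,Y)$ and $(z',Y)$ have the same law, so

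$$\mathbb E\|z-z'\|\le2^{1/r-1}\big(\mathbb E\|\tilde x-z\|+\mathbb E\|\tilde x-z'\|\big)\le2^{1/r}\mathcal R(\tilde x,x).$$

The posterior is a product over $g$. Hence the events $\{z1_{G_g}\ne z'1_{G_g}\}$ are independent, and by the claim each has probability at least $1/4$. On the $g$-th event, $z-z'$ has an entry of modulus at least $a_g$ in $G_g$. By monotonicity $\mathbb E\|z-z'\|\ge\mathbb E\|(a_g\beta_g)\|$, where the $\beta_g$ are independent Bernoulli variables with mean $1/4$.

Finally, assign each $g$ independently and uniformly to one of four classes. This writes $(a_g)$ as a sum of four vectors, each distributed as $(a_g\beta_g)$. Hence $\|(a_g)\|\le4^{1/r}\,\mathbb E\|(a_g\beta_g)\|$. ∎

**Lemma 11** (Lower Bound). *Let $\tilde x$ be any estimator.*

*(a) We have $\Gamma(x)\le C\,\mathcal R(\tilde x,x)$.*

*(b) If $\mathbb E_0\|\tilde x\|_\infty\le c\,\varepsilon$ with $c\ge1$, then $\Omega(x)\le Cc\,\mathcal R(\tilde x,x)$.*

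*Proof.* (a) Let $i_{B,t}$ be the index in $B$ whose rank $t_\theta$ is $t$. We use two families of pairs $(B,t)$.

The first family consists of all pairs with $B=B_{j,l}$ and $l\le2$. Here we put $G_{B,t}=\{i_{B,t}\}$. Then $e|B|/t\le4e\le(2|G_{B,t}|)^4$.

The second family consists of the pairs with $B=B_{j,l}$, $l\ge3$ and $t\le\min(|B|,2^{l-3})$. The preceding block $B_{j,l-1}$ has $2^{l-1}$ elements, and

$$\sum_{t\le2^{l-3}}\sqrt{2^{l-1}/t}\le2^{l-1}.$$

So we can choose disjoint sets $G_{B,t}\subset B_{j,l-1}$ of size $\lfloor\sqrt{2^{l-1}/t}\rfloor\ge2$. Then $e|B|/t\le2e(2|G_{B,t}|)^2\le(2|G_{B,t}|)^4$.

In both families (3) gives $w_{B,t}\le4q(\ln(2|G_{B,t}|))$. Since $s_i>\varepsilon2^{j-1}$ on $I_j$, Lemma 10 applies with the amplitudes $\gamma_{B,t}/64$ to every finite part of either family. Thus the $\gamma_{B,t}$ of each family have norm at most $64\cdot8^{1/r}\mathcal R(\tilde x,x)$.

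For $l\ge3$ and any $t\le|B|$ we have $\gamma_{B,t}\le\gamma_{B,\lceil t/8\rceil}$, and $(B,\lceil t/8\rceil)$ belongs to the second family. Remark 2 now gives $\Gamma(x)^r\le(1+8)\cdot8\cdot64^r\,\mathcal R(\tilde x,x)^r$.

(b) We may assume $J=j_x\ge1$. Let $z$ be admissible, and put $h_i=|z_i|/s_i$ and $S=\{i:h_i>12K\}$. Since $T(t)\ge t$ for $t\ge1$, we have $|S|\le J/(12K)$. By Lemma 9(a), $\|z1_{S^c}\|\le12K\,\Gamma(x)$.

Put $z'=z1_S/24$, so that $z'\preceq x$. Convexity, the doubling condition and (3) give

$$\mathbb E\sum_{i\in S}T\big(|Z_i|+h_i/24\big)\le\frac12\sum_{i\in S}\Big(\mathbb E\,T(2|Z_i|)+T(h_i/12)\Big)\le\frac12\Big(K|S|+\frac J{12}\Big)\le\frac J{12}.$$

Let $F=\{\|\tilde x\|_\infty>4c\,\varepsilon2^{J/2}\}$. We use (4) with $\eta=J/3$ and bound both terms by Markov's inequality. As $e^{1/3}<\sqrt2$,

$$\mathbb P_{z'}(F)\le\tfrac14e^{J/3}2^{-J/2}+\tfrac14\le\tfrac12 .$$

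Outside $F$, by (2) and Lemma 9(a),

$$\|z'\|^r\le\|(\tilde x-z')1_S\|^r+\|\tilde x1_S\|^r\le\|\tilde x-z'\|^r+J\big(4c\,\varepsilon2^{J/2}\big)^r\le\|\tilde x-z'\|^r+\big(Cc\,\Gamma(x)\big)^r .$$

Hence $\|z'\|\le C\,\mathbb E_{z'}\|\tilde x-z'\|+Cc\,\Gamma(x)$. Part (a) finishes the proof. ∎

### 3.2 Balancing Principle

The method uses the data, $\delta$, the singular values, $T$, $k$ and $\varepsilon$. It uses neither $\|\cdot\|$ nor $r$.

**Definition 12** (Rankwise Shrinkage). For $i$ in the block $B$ put

$$\bar\theta_i=\operatorname{sign}(Y_i)\,\big(|Y_i|-16\,w_{B,t_Y(i)}\big)_+ .$$

**Definition 13** (Balancing Functional and Stopping Index). For $j\ge0$ put

$$b(j)=\sup_{J>j}\ \frac1J\sum_{j<j'\le J}\ \sum_{i\in I_{j'}}T(|\bar\theta_i|).$$

With $\kappa=4k+2$, the stopping index is

$$\hat\jmath=\min\{j\ge0:\ b(j)\le\kappa\}.$$

The estimator $\hat x_\varepsilon$ has the coordinates $s_i\bar\theta_i$ on all levels $j\le\hat\jmath$ and vanishes elsewhere. We shall see that $\hat\jmath$ is finite almost surely. On the exceptional set we put $\hat x_\varepsilon=0$.

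**Remark 14.** Suppose that a bound $\|x\|_\infty\le\varepsilon2^N$ with $N\in\mathbb N$ is known. Then $j_x\le N$, and one may restrict the supremum to $J\le N$ and set $b(N)=0$. The proof of Lemma 16 is unchanged. The method then uses finitely many coefficients and sorts each block once.

**Lemma 15.** *There are random variables $U_{B,t}\ge0$ and independent random variables $\Xi_j\ge0$ with $\mathbb E\,e^{\Xi_j/2}\le e$ such that*

$$Z^*_{B,t}\le8w_{B,t}+U_{B,t},\qquad \sum_{B\subset I_j}\sum_tT(U_{B,t})\le\Xi_j,\qquad \sum_{B\subset I_j}\sum_tU_{B,t}^r\le\Xi_j . \tag{8}$$

*Proof.* Fix a block $B$ of size $m$. Put $E_i=T(|Z_i|)$, $L_t=\ln(em/t)$ and

$$D_t=(E^*_{B,t}-8L_t)_+,\qquad U_{B,t}=q(D_t).$$

Since $Z^*_{B,t}=q(E^*_{B,t})$, the first inequality in (8) follows from (3).

Let $\nu$ be the largest $t$ with $D_t>0$, or $0$ if there is none. Define $\Xi_B=\nu+\sum_tD_t$ and $\Xi_j=\sum_{B\subset I_j}\Xi_B$. The other two inequalities hold because $T(U_{B,t})=D_t$, $U_{B,t}^r\le1+D_t$, and $U_{B,t}=0$ for $t>\nu$.

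On $\{\nu=h\}$ with $h\ge1$, we have $D_t\le E^*_{B,t}-8L_h$ for all $t\le h$. So $\Xi_B\le h+\sum_{i\in S}E_i-8hL_h$ for some $S\subset B$ with $|S|=h$. There are at most $e^{hL_h}$ such sets, and $\mathbb E\,e^{E_i/2}=2$. Moreover $L_h\ge1$ and $e^{hL_h}\ge e^hm/h\ge em$. Therefore

$$\mathbb E\big[e^{\Xi_B/2};\,\nu=h\big]\le(2\sqrt e)^h\,e^{-3hL_h}\le\frac{(2e^{-3/2})^h}{em}.$$

Summing over $h$ gives $\mathbb E\,e^{\Xi_B/2}\le1+1/(3m)$.

The blocks of one level have sizes $1,2,4,\dots$, except possibly the last one, so $\sum_{B\subset I_j}1/|B|\le3$. Independence of the blocks completes the proof. ∎

**Lemma 16** (Balancing Lemma). *For every solution $x$,*

$$\big(\mathbb E_x\|\hat x_\varepsilon-x\|^k\big)^{1/k}\le C\,\Phi_\varepsilon(x).$$

*Proof.* **Tail behavior.** On a block above level $j_x$ we have $|\theta_i|\le1$. Thus $Y^*_{B,t}\le Z^*_{B,t}+1\le9w_{B,t}+U_{B,t}$, and so $|\bar\theta_i|\le U_{B,t_Y(i)}$. By (8), $\sum_{i\in I_j}T(|\bar\theta_i|)\le\Xi_j$ for $j>j_x$.

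For such $j$ the event $\hat\jmath\ge j$ implies $b(j-1)>\kappa$. Hence

$$\mathbb P_x\{\hat\jmath\ge j\}\le\sum_{J\ge j}\mathbb P\Big\{\sum_{j'=j}^J\Xi_{j'}>\kappa J\Big\}\le\sum_{J\ge j}e^{J-\kappa J/2}\le2e^{-2kj}. \tag{9}$$

In particular $\hat\jmath$ is finite almost surely.

**Main behavior.** Fix any block $B$ and drop it from the notation. For $i\in B$ put

$$t'(i)=\lceil t_Y(i)/2\rceil,\qquad \tau(i)=\min\{t'(i),t_\theta(i),t_Z(i)\}.$$

The map $t'$ is at most two-to-one, and $\tau$ is at most four-to-one.

We use the elementary inequality $Y^*_{2t-1}\le\theta^*_t+Z^*_t$ at $t=t'(i)$. Together with (8) and (5) it gives

$$|Y_i|\le\theta^*_{t'(i)}+16\,w_{t_Y(i)}+U_{t'(i)}.$$

Thus $|\bar\theta_i|\le\theta^*_{t'(i)}+U_{t'(i)}$, and consequently $|\bar\theta_i-\theta_i|\le2\theta^*_{\tau(i)}+U_{t'(i)}$. We also have

$$|\bar\theta_i-\theta_i|\le16\,w_{t_Y(i)}+|Z_i|\le24\,w_{\tau(i)}+U_{t_Z(i)}.$$

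Taking the better of the two bounds, we get for $i\in B\subset I_j$

$$s_i|\bar\theta_i-\theta_i|\le24\,\gamma_{B,\tau(i)}+\varepsilon2^j\big(U_{B,t'(i)}+U_{B,t_Z(i)}\big). \tag{10}$$

Now consider the error of $\hat x_\varepsilon$ at such a coordinate $i$.

* If $j\le\hat\jmath$, it is the left side of (10).
* If $j>\max(\hat\jmath,j_x)$, it is $|x_i|=\min(|x_i|,s_i)\le\gamma_{B,\tau(i)}$.
* If $\hat\jmath<j\le j_x$, it is $|x_i|\le s_i|\bar\theta_i-\theta_i|+z_i$, where $z_i=s_i\min(|\theta_i|,|\bar\theta_i|)$.

Put $z_i=0$ in the first two cases. If the third case occurs, we take $J=j_x$ in the inequality $b(\hat\jmath)\le\kappa$ and obtain $\sum_iT(z_i/s_i)\le\kappa j_x$. By (3), $z/\kappa$ is admissible. Hence $\|z\|\le\kappa\,\Omega(x)$ in all cases.

Combining this with Remark 2, (8) and (10) yields

$$\|\hat x_\varepsilon-x\|^r\le4\big(24\,\Gamma(x)\big)^r+\big(\kappa\,\Omega(x)\big)^r+3\sum_{j\le\max(\hat\jmath,j_x)}(\varepsilon2^j)^r\,\Xi_j . \tag{11}$$

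By Lemma 15 the $\Xi_j$ are uniformly bounded in $L^{2k/r}(\mathbb P)$. For $j>j_x$, the Cauchy–Schwarz inequality and (9) show that $\Xi_j1_{\{\hat\jmath\ge j\}}$ has $L^{k/r}$-norm at most $Ce^{-rj}$. By Minkowski's inequality, the $L^{k/r}$-norm of the sum in (11) is at most

$$C\sum_{j\le j_x}(\varepsilon2^j)^r+C\varepsilon^r\sum_{j\ge1}(2/e)^{rj}\le C(\varepsilon2^{j_x})^r .$$

Lemma 9(a) gives $\varepsilon2^{j_x}\le\varepsilon+\Gamma(x)$, which completes the proof. ∎

The upper and lower bounds involve the same quantity, and we arrive at the main result.

**Theorem 17.** *Let Assumption 5 hold and let $k\ge1$. Let $\tilde x$ be any estimator, and let $\varepsilon\in(0,\infty)$ satisfy $\varepsilon\ge\mathbb E_0\|\tilde x\|_\infty$. Then for every $r\in(0,1]$, every symmetric $r$-norm and every $x$ with $\|x\|<\infty$,*

$$\big(\mathbb E_x\|\hat x_\varepsilon-x\|^k\big)^{1/k}\le C\,\Phi_\varepsilon(x),\qquad \Phi_\varepsilon(x)\le\varepsilon+C\sup_{z\preceq x}\mathbb E_z\|\tilde x-z\| . \tag{12}$$

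*If $\varepsilon=\mathbb E_0\|\tilde x\|_\infty$, then for every symmetric $r$-norm and every hereditary set $\mathcal M$,*

$$\sup_{x\in\mathcal M}\big(\mathbb E_x\|\hat x_\varepsilon-x\|^k\big)^{1/k}\le C\sup_{x\in\mathcal M}\mathbb E_x\|\tilde x-x\| . \tag{13}$$

*The constant depends only on $k$, $r$ and $K$.*

*Proof.* Lemmas 16 and 11 give (12). A hereditary set contains $0$, so by (2) the supremum on the right of (13) is at least $\varepsilon$. It also bounds $\mathcal R(\tilde x,x)$ for every $x\in\mathcal M$. Now (13) follows from (12). ∎

## 4 Spectral Cut-Off and the $l^p$ Spaces

From now on we use the choice $\varepsilon=s_1=\delta/\lambda_1$, which is available in practice. We write $\hat x=\hat x_\varepsilon$ and $\Lambda_n=\ln(\lambda_1/\lambda_n)$.

### 4.1 Regularization Operators

For $n\ge1$ the cut-off solution and its risk are

$$x_n^\delta=P_n(sY),\qquad R_n(x)=\big(\mathbb E_x\|x_n^\delta-x\|^k\big)^{1/k}.$$

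Its error has the coordinates $s_iZ_i$ for $i\le n$ and $-x_i$ for $i>n$. If $z\preceq x$, the injection in Definition 3 maps indices above $n$ to indices above $n$. Also $\mathbb E|Z_1|\ge e^{-1}$. Hence

$$\mathcal R(x_n^\delta,x)=\mathbb E_x\|x_n^\delta-x\|\ge s_1/e . \tag{14}$$

If a metric is prescribed and a cut-off solution is wanted, let $\hat n$ be the smallest minimizer of $\|x_n^\delta-\hat x\|$ over $n\ge1$. It exists because this function is nondecreasing in $n$ beyond the finite support of $\hat x$. For every $n$ the triangle inequality gives

$$\|x^\delta_{\hat n}-x\|^r\le\|x_n^\delta-x\|^r+2\|\hat x-x\|^r . \tag{15}$$

The price of adaptation at the index $n$ is

$$\Pi_n=\sup\Big\{\|z\|:\ z=P_nz,\ \sum_iT(|z_i|/s_i)\le\Lambda_n\Big\}.$$

**Theorem 18.** *Let Assumptions 1 and 5 hold.*

*(a) For every solution $x$,*

$$\big(\mathbb E_x\|\hat x-x\|^k\big)^{1/k}\le C\inf_{n\ge1}\{R_n(x)+\Pi_n\}.$$

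*The same bound holds for $x^\delta_{\hat n}$.*

*(b) If an estimator satisfies $\mathbb E_0\|\tilde x\|_\infty\le c\,\delta/\lambda_1$ with $c\ge1$, then for every $n$*

$$\Pi_n\le Cc\sup_{x=P_nx}\mathbb E_x\|\tilde x-x\| .$$

*Proof.* (a) Fix $n$. Lemma 11(a), applied to $x_n^\delta$, and (14) give $\varepsilon+\Gamma(x)\le CR_n(x)$.

To bound $\Omega(x)$, let $J=j_x\ge1$ and let $z$ be admissible. Then $\|z-P_nz\|\le\|x-P_nx\|\le R_n(x)$. If $J\le3\Lambda_n$, then $\|P_nz\|\le3\Pi_n$ by (3). Otherwise $s_n=\varepsilon e^{\Lambda_n}<\varepsilon2^{J/2}$, and $\|P_nz\|\le C\,\Gamma(x)$ by Lemma 9(b).

Thus $\Phi_\varepsilon(x)\le C(R_n(x)+\Pi_n)$. Lemma 16 and (15) give the assertion.

(b) Take $z$ as in the definition of $\Pi_n$, and put $x=|z|+2s_nu_n$. Then $j_x$ is at least the level of $n$, which is at least $\Lambda_n$. So $z$ is admissible for $x$, and Lemma 11(b) gives $\|z\|\le Cc\,\mathcal R(\tilde x,x)$. Every $z'\preceq x$ satisfies $z'=P_nz'$. ∎

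**Remark 19.** The index $\hat n$ has to depend on the metric. Let $\lambda_i=1/i$, $x=u_n$ and $\delta=n^{-7/4}$, with $n$ large. The best cut-off has risk $O(1)$ in $l^1$ and $O(n^{-1/4})$ in $l^2$.

Consider any data-driven cut-off. If it is below $n$ with probability at least $1/2$, its $l^2$ risk is at least $1/2$. Otherwise its $l^1$ error is at least $\delta\sum_{i\le n}i|Z_i|$ with probability at least $1/2$. By the law of large numbers its $l^1$ risk is then at least of order $n^{1/4}$.

So every such rule loses a factor of order $\delta^{-1/7}$ in one of the two metrics. By the next theorem, $\hat x$ loses only a constant in both.

### 4.2 Operators without a Price of Adaptation

Consider the condition

$$Q:=\sup_{n\ge1}\ \min_{1\le m\le n}\ \frac{\lambda_m\,q(\Lambda_n)}{\lambda_n\,q\big(\ln(2(n-m+1))\big)}<\infty . \tag{16}$$

**Theorem 20.** *Under Assumption 5 the following statements are equivalent. Here $C_A$ denotes a finite constant which may depend on $A$, $k$, $r$ and the noise law.*

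*(i) Condition (16) holds.*

*(ii) For every symmetric $r$-norm and every hereditary set $\mathcal M$,*

$$\sup_{x\in\mathcal M}\big(\mathbb E_x\|\hat x-x\|^k\big)^{1/k}\le C_A\Big(\frac{\delta}{\lambda_1}+\inf_{\tilde x}\sup_{x\in\mathcal M}\mathbb E_x\|\tilde x-x\|\Big).$$

*(iii) For every symmetric $r$-norm and every solution $x$,*

$$\big(\mathbb E_x\|\hat x-x\|^k\big)^{1/k}\le C_A\inf_{n\ge1}\mathbb E_x\|x_n^\delta-x\| .$$

*(iv) Some estimator satisfies $\mathbb E_x\|\tilde x-x\|_\infty\le C_A\inf_{n\ge1}\mathbb E_x\|x_n^\delta-x\|_\infty$ for all bounded $x$.*

*If (i) holds, the constants depend only on $k$, $r$, $K$ and $Q$.*

*Proof.* (i)⇒(ii). By Lemmas 16 and 11(a), it suffices to show $\Omega(x)\le C_A\mathcal R(\tilde x,x)$ for every estimator, with no condition at zero. Let $J=j_x\ge1$ and let $z$ be admissible. By Lemma 9(b) we only have to bound $\|z1_{S(z)}\|$, and only for $J>J_0$, where $J_0$ may depend on $K$ and $Q$.

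For $i\in S(z)$ we have $\Lambda_i\ge J/3$. By (16) and (3) there is $m_i\le i$ such that, with $n_i=i-m_i+1$,

$$|z_i|\le s_i\,q(J)\le3Q\,s_{m_i}\,q(\ln(2n_i)). \tag{17}$$

Since $s_{m_i}\le s_i$, it follows that $q(J)\le3Q\,q(\ln(2n_i))$. Applying $T$ and the doubling condition gives $J\le C_A\ln(2n_i)$. So we can choose $J_0$ such that $n_i\ge J^2$ whenever $J>J_0$.

Go through $S(z)$ in the order of increasing $n_i$, and choose disjoint sets $G_i\subset\{m_i,\dots,i\}$ of size $\lfloor n_i/J\rfloor$. This is possible because $|S(z)|\le J$, so the earlier sets occupy at most $(J-1)\lfloor n_i/J\rfloor$ indices.

We have $2|G_i|\ge n_i/J\ge\sqrt{n_i}$, and thus $2n_i\le(2|G_i|)^3$. By (17),

$$|z_i|\le9Q\,s_{m_i}\,q\big(\ln(2|G_i|)\big).$$

Lemma 10 applies with the amplitudes $|z_i|/(1+72Q)$. It gives $\|z1_{S(z)}\|\le C_A\mathcal R(\tilde x,x)$.

(ii)⇒(iii). Take $\mathcal M=\{z:z\preceq x\}$ and $\tilde x=x_n^\delta$, and use (14).

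(iii)⇒(iv). Take $\tilde x=\hat x$.

(iv)⇒(i). The case $x=0$, $n=1$ gives $\mathbb E_0\|\tilde x\|_\infty\le C_As_1$. In $l^\infty$ we have $\Pi_n=s_nq(\Lambda_n)$. So Theorem 18(b) and (iv) yield

$$s_n\,q(\Lambda_n)\le C_A\,\mathbb E\max_{m\le n}s_m|Z_m| .$$

Put $\eta_m=\ln(2(n-m+1))$ and $W=\max\{1,\max_{m\le n}T(|Z_m|)/\eta_m\}$. By (3), $|Z_m|\le W\,q(\eta_m)$. For $t\ge2$,

$$\mathbb P\{W>t\}\le\sum_{h\ge1}(2h)^{-t}\le2^{1-t}.$$

So $\mathbb EW$ is bounded uniformly in $n$. Hence $s_nq(\Lambda_n)\le C_A\max_{m\le n}s_mq(\eta_m)$, which is (16). ∎

**Remark 21.** Condition (16) holds whenever $\inf_n\lambda_{2n}/\lambda_n>0$, for instance if $\lambda_n\asymp n^{-\beta}$. Indeed, then $\Lambda_n=O(\ln(n+1))$, and one takes $m=\lceil n/2\rceil$.

Conversely, (16) implies $q(\Lambda_n)\le Q\,q(\ln(2n))$, and hence $\Lambda_n=O(\ln(2n))$ by the doubling condition. So (16) fails if the singular values decay faster than every power.

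### 4.3 Gaussian Noise in $l^p$

We finally specialize to the setting of [3, Theorem 20]. For $0<p\le\infty$ define $p^*\in(0,\infty]$ and $\Pi_{n,p}$ by

$$\frac1{p^*}=\Big(\frac1p-\frac12\Big)_+,\qquad \Pi_{n,p}=\delta\,\sqrt{\ln(\lambda_1/\lambda_n)}\ \big\|(\lambda_i^{-1})_{i\le n}\big\|_{p^*}.$$

For $p\ge2$ this is $\delta\lambda_n^{-1}\sqrt{\ln(\lambda_1/\lambda_n)}$.

**Theorem 22.** *Assume Gaussian white noise and let $k\ge1$. The estimator $\hat x$, which does not depend on $p$, satisfies for all $0<p\le\infty$ and all $x\in l^p$*

$$\big(\mathbb E_x\|\hat x-x\|_p^k\big)^{1/k}\le C\inf_{n\ge1}\Big\{\big(\mathbb E_x\|x_n^\delta-x\|_p^k\big)^{1/k}+\Pi_{n,p}\Big\}, \tag{18}$$

*where $C$ depends only on $k$ and $\min(p,1)$. The same bound holds for the cut-off solution $x^\delta_{\hat n}$ selected in $l^p$. Under (16) the term $\Pi_{n,p}$ can be omitted in both bounds, with a constant that also depends on $Q$.*

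*Conversely, every estimator with $\mathbb E_0\|\tilde x\|_\infty\le c\,\delta/\lambda_1$, $c\ge1$, satisfies for all $n$ and $p$*

$$\Pi_{n,p}\le Cc\sup_{x=P_nx}\mathbb E_x\|\tilde x-x\|_p . \tag{19}$$

*Proof.* The normalization $T(1)=1$ changes $\delta$ by an absolute factor. Hölder's inequality and its case of equality give

$$\Pi_{n,p}=\sup\{\|P_n(sh)\|_p:\ \|h\|_2^2\le\Lambda_n\}.$$

Since $t^2\le CT(t)$ for all $t\ge0$, we have $\Pi_n\le C\,\Pi_{n,p}$. So (18) and the bound for $x^\delta_{\hat n}$ follow from Theorem 18(a). The statement under (16) follows from Theorem 20(iii) and (15).

For (19), split $h$ into the coordinates with $|h_i|>1$ and the others. Since $T(t)\le Ct^2$ for $t\ge1$, (3) gives

$$\Pi_{n,p}\le C\big(\Pi_n+\|P_ns\|_p\big).$$

The first term is bounded by Theorem 18(b). For the second, Lemmas 9(a) and 11(a) give

$$\|P_ns\|_p\le\Gamma(P_ns)\le C\,\mathcal R(\tilde x,P_ns)\le C\sup_{x=P_nx}\mathbb E_x\|\tilde x-x\|_p . \tag{20}$$

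This proves (19). ∎

**Remark 23.** Inequality (20) holds for every estimator. Applied to $x_n^\delta$, it gives $s_n\le\|P_ns\|_{p^*}\le\|P_ns\|_p\le CR_n(x)$. Hence

$$\Pi_{n,p}\le CR_n(x)\sqrt{\ln\big(C\lambda_1R_n(x)/\delta\big)} .$$

In the notation of [3] one has $\inf_nR_n(x)=O(\mathrm{OptRate}(\delta))$. So (18) loses at most a factor of order $\sqrt{\ln(1/\delta)}$ as $\delta\to0$, and it loses only a constant under (16).

For rates which are powers of $\delta$, the loss is thus at most the square root of the factor in [3]. For logarithmic rates and rapidly decaying singular values, $\sqrt{\Lambda_n}$ can exceed the factor stated there. By (19), no estimator with error $O(\delta)$ at zero avoids the term $\Pi_{n,p}$ uniformly in $x$.

As an example let $\lambda_i=\exp(-i^a)$ with $0<a\le1$, and let $p<\infty$. For $x=P_nx$ and $n\ge2$ we have

$$R_n(x)\asymp s_n\,n^{(1-a)/p},\qquad \Pi_{n,p}/R_n(x)\asymp n^{a/2-(1-a)/\max(p,2)} .$$

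By (18) and (19), the best cut-off can be matched in $l^p$ up to a constant independent of $x$ if and only if $a\le2/(2+\max(p,2))$. The single estimator $\hat x$ does so for all such $p$.

## References

[1] O. Lepskiĭ, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990) 454–466.

[2] P. Mathé, S. Pereverzev, Geometry of linear ill-posed problems in variable Hilbert scales, Inverse Problems 19 (2003) 789–803.

[3] F. Bauer, A. Munk, Optimal regularization for ill-posed problems in metric spaces, J. Inverse Ill-Posed Probl. 15 (2007) 137–148.

[4] L. Cavalier, G. K. Golubev, D. Picard, A. B. Tsybakov, Oracle inequalities for inverse problems, Ann. Statist. 30 (2002) 843–874.

[5] Y. Golubev, On universal oracle inequalities related to high-dimensional linear models, Ann. Statist. 38 (2010) 2751–2780.

[6] A. B. Tsybakov, On the best rate of adaptive estimation in some inverse problems, C. R. Acad. Sci. Paris Sér. I Math. 330 (2000) 835–840.

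[7] Y. Golubev, The principle of penalized empirical risk in severely ill-posed problems, Probab. Theory Related Fields 130 (2004) 18–38.

[8] H. Li, F. Werner, Adaptive minimax optimality in statistical inverse problems via SOLIT – Sharp Optimal Lepskiĭ-Inspired Tuning, arXiv:2304.10356.

[9] V. Spokoiny, N. Willrich, Bootstrap tuning in ordered model selection, arXiv:1507.05034.

[10] C. Lacour, P. Massart, V. Rivoirard, Is model selection possible for the $\ell_p$-loss? PCO estimation for regression models, arXiv:2504.11217.

[11] I. M. Johnstone, D. Paul, Adaptation in a class of linear inverse problems, arXiv:1310.7149.

[12] L. Cavalier, M. Reiß, Model selection in sparse heterogeneous framework, arXiv:1312.5839.

[13] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, D. Picard, Wavelet shrinkage: asymptopia?, J. Roy. Statist. Soc. Ser. B 57 (1995) 301–369.

[14] I. M. Johnstone, B. W. Silverman, Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences, Ann. Statist. 32 (2004) 1594–1649.

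[15] J. Schmidt-Hieber, On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$, arXiv:1303.3118.

[16] F. Abramovich, Y. Benjamini, D. L. Donoho, I. M. Johnstone, Adapting to unknown sparsity by controlling the false discovery rate, Ann. Statist. 34 (2006) 584–653.

[17] W. Su, E. Candès, SLOPE is adaptive to unknown sparsity and asymptotically minimax, arXiv:1503.08393.

[18] P. C. Bellec, G. Lecué, A. B. Tsybakov, Slope meets Lasso: improved oracle bounds and optimality, arXiv:1605.08651.

[19] I. M. Johnstone, Gaussian Estimation: Sequence and Wavelet Models, book manuscript, 2019.

[20] L. D. Brown, M. G. Low, A constrained risk inequality with applications to nonparametric functional estimation, Ann. Statist. 24 (1996) 2524–2535.

[21] E. D. Gluskin, S. Kwapień, Tail and moment estimates for sums of independent random variables with logarithmically concave tails, Studia Math. 114 (1995) 303–309.
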